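\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\go}{\gamma^{\circ}}
\newcommand{\Xo}{X^{\circ}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Improving the Laplacian Mechanism Without Knowing the Cost: Two Is the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Laplacian mechanism for a $d$-dimensional histogram-like query can be improved, at the same level $\e$ of differential privacy, by a curator who does not know the cost function. The answer depends on $d$ and not on $\e$. For $d=2$, one explicit staircase distribution improves on Laplacian noise for all convex costs at once, and it is the best of all private noises that do so. For $d\ge3$ there is no such improvement. Every other private noise is worse for some convex cost, and we exhibit a convex cost for which the Laplacian mechanism is exactly optimal at every $\e$. Behind these facts is a sharp threshold for the family of costs $(\|x\|_1-t)_+^p$, $t\ge0$. If $p\ge d-1$, every private noise is dominated by a single staircase distribution. If $p<d-1$, the undominated noises are exactly the mixtures of staircase distributions, and Laplacian noise is one of them.
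\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \cite{DMNS} limits how much the distribution of a published statistic may depend on the record of one person. For a query with $d$ real components and bounded $\ell^1$ sensitivity, the usual way to meet this requirement is to add independent Laplacian noise to the components.

Geng and Viswanath show that this choice is not optimal. Noise with a staircase-shaped density does better for a single query \cite{GV1}, and a correlated staircase is optimal for $d=2$ and the $\ell^1$ cost \cite{GV2}. The second result has since been extended to all dimensions \cite{KSW,MDA}. Each of these theorems starts from a cost function and tunes the step parameter $\gamma$ to it. However, a table is published once and is then used by people whose costs the curator does not know. Tuning the noise for one of them may harm another.

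In this work we ask whether the curator can leave the Laplacian mechanism without harming anyone. More precisely, is there another $\e$-differentially private noise whose expected cost is at most that of Laplacian noise for \emph{every} convex cost function? We show that, for every $\e$, the answer is yes if $d\le2$ and no if $d\ge3$.

For $d=2$, exactly one staircase has this property, and it is at least as good as any other noise that has it. In the high privacy regime it achieves, to leading order, the whole gain found in \cite{GV2}. In the low privacy regime it saves one third of the $\ell^1$ cost, and any larger saving harms some user. For $d\ge3$, every departure from Laplacian noise harms some user who needs only a signed sum of the components. Moreover, Laplacian noise is exactly optimal for an explicit convex cost of linear growth. Thus, although the optimality theorem of \cite{GV2} holds in every dimension, the plane is the last dimension in which the staircase is a safe replacement for Laplacian noise.

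\subsection{Related Work}

Geng, Kairouz, Oh and Viswanath \cite{GKOV} propose the staircase mechanism as a general replacement for the Laplacian mechanism. Kulesza, Suresh and Wang \cite{KSW} prove its optimality for arbitrary dimensions and norms. Melbourne, Diaz and Asoodeh \cite{MDA} treat all costs that increase with the norm, using rearrangement to reduce the problem to mixtures of staircases. The first half of our Lemma \ref{lem:reduce} is a form of their reduction. We include a proof because we need its equality case. In these works the staircase is chosen after the cost, and we determine when it can be chosen before.

The closest earlier work is that of Soria-Comas and Domingo-Ferrer \cite{SD}. They compare noises by their concentration around zero, show that scalar Laplacian noise can be improved in this order, and arrive at staircase densities. The fact that an improvement exists for $d=1$ is therefore theirs. Awan and Ramasethu \cite{AR} study stochastic dominance for scalar noise and prove tail bounds that are tight at half-integers. Our inequality \eqref{eq:integer} is a radial analogue of such bounds. Awan and Slavkovi\'c \cite{AS} use stochastic orders to compare the $K$-norm mechanisms of Hardt and Talwar \cite{HT} with one another.

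Koufogiannis, Han and Pappas \cite{KHP} and Fernandes, McIver and Morgan \cite{FMM} prove optimality properties of Laplacian noise. They use a stronger form of privacy, in which the privacy loss must shrink in proportion to the change in the query. That requirement excludes staircases. We keep the standard definition.

Ghosh, Roughgarden and Sundararajan \cite{GRS} find a mechanism for one counting query that is optimal for all Bayesian users with monotone losses, and Brenner and Nissim \cite{BN} show that none exists for histograms. We ask for an improvement for all users, which need not be optimal for any of them, and our costs are functions of the noise itself.

Two ideas come from outside privacy. The function we call the profile is a rescaled Williamson transform, which McNeil and Ne\v{s}lehov\'a \cite{MN} use to study $\ell^1$-symmetric distributions. The induction in Step 4 is a variation-diminishing argument on the circle, in the spirit of \cite{MSW}.

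\subsection{Organization}

Section \ref{sec:formulation} defines the orders in which we compare noises, and Section \ref{sec:result} states the main results. Section \ref{sec:gamma} computes the distinguished staircase parameter and quantifies the gains and losses. The proofs are in Section \ref{sec:proof}.

\section{Problem Formulation}\label{sec:formulation}

Throughout, $\|\cdot\|$ is the $\ell^1$ norm on $\R^d$, $\e>0$, and $b\triangleq e^{-\e}$. A query $q$ has sensitivity $\Delta$ if $\|q(D_1)-q(D_2)\|\le\Delta$ for all neighboring databases. The mechanism publishes $q(D)+X$, where the noise $X$ does not depend on $D$. By scaling we take $\Delta=1$. As in \cite{GV2}, the mechanism must be $\e$-differentially private for every such query, that is,
\begin{align}
\Pr[X\in S]\le e^{\e}\Pr[X\in S+v]\quad\text{for all Borel }S\subseteq\R^d\text{ and all }\|v\|\le1. \label{eq:dp}
\end{align}
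We call $X$ \emph{private} if \eqref{eq:dp} holds, and \emph{radial} if it has a density that depends only on $\|x\|$. Noises with the same distribution are identified. The Laplacian noise $Z$ has density $f_Z(x)=(\e/2)^de^{-\e\|x\|}$.

\begin{definition}
A \emph{convex cost} is a convex function $\loss:\R^d\to[0,\infty)$. We say that $X$ \emph{dominates} $Y$, and write $X\preceq Y$, if $\E\loss(X)\le\E\loss(Y)$ for every convex cost.
\end{definition}

For integrable noises this is the usual convex order. We also need a scale of orders that involve only the size of the error. For real $p\ge0$ and $t\ge0$, let
\begin{align}
T_p(X,t)\triangleq\E(\|X\|-t)_+^p ,
\end{align}
where $(r)_+^0$ denotes the indicator of $r>0$.

\begin{definition}
We write $X\preceq_pY$ if $T_p(X,t)\le T_p(Y,t)$ for all $t\ge0$. A private noise $Y$ is \emph{$p$-admissible} if the only private $X$ with $X\preceq_pY$ is $Y$ itself.
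\end{definition}

Thus $\preceq_0$ compares all nondecreasing functions of the norm, and $\preceq_1$ compares all convex nondecreasing functions of the norm. Note that $X\preceq_0Y$ implies $X\preceq_pY$ for every $p$, and that $X\preceq Y$ implies $X\preceq_1Y$.

\section{Main Results}\label{sec:result}

For $\gamma\in(0,1]$, the staircase noise $X_\gamma$ of \cite{GV2} has density
\begin{align}
f_\gamma(x)\propto\sum_{k\ge0}b^k\,\mathbf 1\{\|x\|<k+\gamma\}. \label{eq:stair}
\end{align}
The values $\gamma=0$ and $\gamma=1$ give the same distribution, so we regard $\gamma$ as a point of the circle $\R/\Z$. A \emph{staircase mixture} is a noise with density $\int f_\gamma\,\mu(d\gamma)$, where $\mu$ is a probability measure on the circle. Staircase mixtures are private and radial. We will see in Step 1 that $Z$ is one of them.

For $a>0$, define the Gamma density and its periodization by
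\begin{align}
\varphi_a(r)\triangleq\frac{\e^ar^{a-1}e^{-\e r}}{\Gamma(a)}\mathbf 1\{r>0\},\qquad g_a(u)\triangleq\sum_{k\in\Z}\varphi_a(u+k).
\end{align}
By Lemma \ref{lem:single} below, $g_{d+1}$ has a unique maximizer on the circle. Put
\begin{align}
\go\triangleq\mathop{\arg\max}_{\gamma\in(0,1]}\ g_{d+1}(\gamma)=\mathop{\arg\max}_{\gamma\in(0,1]}\ \sum_{k\ge0}(k+\gamma)^de^{-\e(k+\gamma)},\qquad \Xo\triangleq X_{\go}.
\end{align}
No cost function enters this definition. All of the following results hold for every $\e>0$.

\begin{theorem}\label{thm:low}
Let $d\le2$. Then $\E\loss(\Xo)<\E\loss(Z)$ for every nonconstant convex cost with $\E\loss(Z)<\infty$. If $d=2$, then $\Xo$ is the only staircase noise that dominates $Z$, and $\Xo\preceq X$ for every private $X$ with $X\preceq Z$.
\end{theorem}

\begin{theorem}\label{thm:high}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] No private noise $X\ne Z$ dominates $Z$. In fact, for each such $X$ there is a sign vector $\xi\in\{-1,1\}^d$ such that
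\begin{align}
\E(\langle\xi,X\rangle-t)_+>\E(\langle\xi,Z\rangle-t)_+
\end{align}
for some arbitrarily large values of $t$.
\item[(b)] Define $\loss_*(0)=0$ and
\begin{align}
\loss_*(x)\triangleq\sum_{n\ge2}\Big(1-\frac1n\Big)\Big(1-\frac n{\|x\|}\Big)_+^{d-1}. \label{eq:Lstar}
\end{align}
Then $\loss_*$ is a convex cost, and every private $X$ satisfies
\begin{align}
\E\loss_*(X)\ge\E\loss_*(Z)=\frac b{1-b}+\log(1-b).
\end{align}
Equality holds if and only if $X$ is a staircase mixture.
\end{enumerate}
\end{theorem}

The cost $\loss_*$ does not depend on $\e$. Comparison with a Riemann sum gives $\loss_*(x)\sim\|x\|/d$ as $\|x\|\to\infty$, so for large errors it is asymptotic to a multiple of the $\ell^1$ cost.

The next theorem explains why the change occurs between dimensions two and three.

\begin{theorem}\label{thm:threshold}
Let $d\ge1$ and $p\ge0$.
\begin{enumerate}
\item[(a)] If $p\ge d-1$, then for every private $X$ there is a $\gamma$ with $X_\gamma\preceq_pX$. For $X=Z$ one can take $\gamma=\go$.
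\item[(b)] If $p<d-1$, then the $p$-admissible noises are exactly the staircase mixtures.
\item[(c)] If $d=2$, then the $1$-admissible noises are exactly the $X_\gamma$ with $\gamma_0\le\gamma\le1$, where $\gamma_0\triangleq1/(1+e^{\e/2})$.
\end{enumerate}
In particular, Laplacian noise is $p$-admissible if and only if $p<d-1$.
\end{theorem}

\begin{IEEEproof}[Idea of the proofs]
Full proofs are in Section \ref{sec:proof}. The likelihood ratio of a staircase mixture with respect to $Z$ is a periodic function of $\|x\|$. The total probability is an average of this function against a Gamma density of shape $d$. For large $t$, the ratio $T_p(X,t)/T_p(Z,t)$ is close to an average of the same function against a shifted Gamma density of shape $p+1$. If $p+1<d$, the first average is itself an average of the second over all shifts, so a gain at one threshold forces a loss at another. If $p+1\ge d$, the roles are reversed, and it is enough to align the steps correctly. A degree argument on the circle shows that this is always possible.
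\end{IEEEproof}

For $d=2$ and $p=1$, part (a) exchanges the quantifiers in the known optimality theorems: against any competitor, one staircase does at least as well for all convex nondecreasing functions of the norm. Part (b) shows that this exchange is impossible for $d\ge3$. Several large classes of costs can nevertheless be improved together in every dimension.

\begin{theorem}\label{thm:survive}
For every $d$, we have $\E\loss(\Xo)\le\E\loss(Z)$ whenever $\loss$ is a sum of nonnegative measurable functions, each of which is
\begin{enumerate}
\item[(i)] a nondecreasing function of one $|x_i|$, or
\item[(ii)] a convex function of one pair $(x_i,x_j)$, or
\item[(iii)] positively homogeneous of some degree $p>0$.
\end{enumerate}
\end{theorem}

Class (iii) contains every positive power of every norm, and the squared error of every collection of linear queries. When $d\ge3$, pairs cannot be replaced by triples in (ii). Indeed, three coordinates of a private noise form a private noise in $\R^3$, so by Theorem \ref{thm:high} they dominate Laplacian noise only if they are Laplacian.

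If mechanisms are judged by worst-case cost, the restriction to additive noise loses nothing.

\begin{proposition}\label{prop:general}
Suppose a mechanism maps each true answer $q\in\R^d$ to a random output $Y\in\R^d$, with $\Pr_q[Y\in S]\le e^\e\Pr_{q'}[Y\in S]$ whenever $\|q-q'\|\le1$, and suppose $\sup_q\E_q\|Y-q\|<\infty$. Then there is a private $X$ such that $\E\loss(X)\le\sup_q\E_q\loss(Y-q)$ for all continuous $\loss\ge0$.
\end{proposition}

Hence, for $d\ge3$, a mechanism whose worst-case cost is at most the Laplacian one for every convex cost is strictly better for none.

The coordinates of the noise are used only in Theorem \ref{thm:survive}(i)--(ii) and in the statement about sign vectors. The other results hold, with the same proofs, for any norm, if $Z$ is taken to be the $K$-norm noise of \cite{HT}, with density proportional to $e^{-\e\|x\|}$.

\section{The Parameter $\go$ and Asymptotic Analysis}\label{sec:gamma}

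By \eqref{eq:stair}, $X_\gamma$ is uniform on the ball of radius $k+\gamma$ with probability $\varphi_{d+1}(k+\gamma)/g_{d+1}(\gamma)$. The mean norm on a ball of radius $r$ is $dr/(d+1)$, so
\begin{align}
\E\|X_\gamma\|=\frac d\e\cdot\frac{g_{d+2}(\gamma)}{g_{d+1}(\gamma)},\qquad\text{whereas}\quad\E\|Z\|=\frac d\e. \label{eq:mean}
\end{align}
For $a>1$ the function $g_a$ is continuous and positive, with Fourier series
\begin{align}
g_a(u)=\sum_{n\in\Z}\Big(\frac{\e}{\e+2\pi in}\Big)^ae^{2\pi inu}. \label{eq:fourier}
\end{align}

Let $d=2$. Summing the series that defines $g_3$ gives, for $0\le u\le1$,
\begin{align}
g_3(u)=\frac{\e^3e^{-\e u}}{2(1-b)}\,Q(u),\qquad Q(u)\triangleq(u+\beta)^2+\sigma^2,\qquad\beta\triangleq\frac b{1-b},\quad\sigma\triangleq\frac{\sqrt b}{1-b}. \label{eq:Q}
\end{align}
Since $g_3$ is continuously differentiable on the circle, $\go$ solves the quadratic equation $Q'=\e Q$. It is the larger root, because $e^{-\e u}Q(u)$ decreases to the left of the smaller one. Therefore
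\begin{align}
\go=\frac1\e\left(1+\sqrt{1-\frac{\e^2}{4\sinh^2(\e/2)}}\right)-\frac1{e^\e-1}. \label{eq:go}
\end{align}

\begin{corollary}
Let $d=2$. The least $\ell^1$ cost of a private noise that dominates $Z$ is $V^\circ=\E\|\Xo\|$, and
\begin{align}
V^\circ&=\frac2\e-\frac{\e^2}{36\sqrt3}+O(\e^3),&&\e\to0,\\
V^\circ&=\frac4{3\e}\,(1+o(1)),&&\e\to\infty.
\end{align}
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorem \ref{thm:low}. As $\e\to0$, \eqref{eq:fourier} gives $g_4=1+O(\e^4)$ and
\[
g_3(u)=1-\tfrac{\e^3}{6}\,u(u-\tfrac12)(u-1)+O(\e^4),
\]
uniformly on $[0,1]$; the cubic is the third Bernoulli polynomial. Its minimum there is $-\sqrt3/36$, so $g_3(\go)=1+\sqrt3\,\e^3/216+O(\e^4)$. As $\e\to\infty$, \eqref{eq:go} gives $\e\go\to2$. The terms with $k\ge1$ in $g_3(\go)$ and $g_4(\go)$ are then exponentially small, so $g_4(\go)/g_3(\go)\sim\e\go/3\to2/3$. In both cases, substitute in \eqref{eq:mean}.
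\end{IEEEproof}

The first expansion agrees with that of the optimal $\ell^1$ cost in \cite{GV2}. In the low privacy regime the optimal $\ell^1$ cost is $\Theta(e^{-\e/3})$ \cite{GV2}, so the exponential gain is available only at the expense of other convex costs.

For $d\ge3$ we can determine the best rate at which losses can be traded for a gain in the $\ell^1$ cost.

\begin{theorem}\label{thm:rate}
Let $d\ge3$ and $\kappa\triangleq\sup_ug_{d-1}(u)/g_{d-2}(u)-1$.
\begin{enumerate}
\item[(a)] Let $\eta\ge0$. If $X$ is private and $\E\loss(X)\le(1+\eta)\E\loss(Z)$ for every convex cost, then
\begin{align}
\E\|X\|\ge(1-\kappa\eta)\,\E\|Z\|.
\end{align}
With any smaller constant in place of $\kappa$, this fails for all sufficiently small $\eta>0$.
\item[(b)] The supremum of $\E\loss(X_\gamma)/\E\loss(Z)$ over convex costs with $0<\E\loss(Z)<\infty$ equals $\max g_3/g_{d+1}(\gamma)$.
\end{enumerate}
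\end{theorem}

For $d=3$ we have $g_2(u)/g_1(u)=\e(u+\beta)$ on $(0,1]$, so $\kappa=\e/(1-b)-1$. For $d\ge4$, \eqref{eq:fourier} gives $\kappa=O(\e^{d-2})$ as $\e\to0$. In the high privacy regime, any gain therefore causes a much larger relative loss. As $\e\to\infty$, the least value of the ratio in (b) tends to $2e^{d-2}d!/d^d$. This is about $1.21$ for $d=3$ and about $0.68\sqrt d$ for large $d$.

\section{Proofs}\label{sec:proof}

\subsection{Outline of Proof}

We attach to each private noise a function of one variable, its profile, and compare noises through their profiles. There are five steps.
\begin{itemize}
\item Step 1 defines the profile and expresses the costs in terms of it.
\item Step 2 reduces an arbitrary private noise to a staircase mixture.
\item Step 3 shows what domination at large thresholds forces.
\item Step 4 reduces a staircase mixture to a single staircase.
\item Step 5 deduces the theorems.
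\end{itemize}
``Periodic'' always means periodic with period one, and periodic functions are regarded as defined on all of $\R$. We write $B_r=\{x:\|x\|<r\}$, which is empty for $r\le0$, and $|S|$ for the volume of $S$.

\subsection{Step 1}

Let $X$ be private. Averaging \eqref{eq:dp} over $v\in B_1$ gives $\Pr[X\in S]\le e^\e|S|/|B_1|$, so $X$ has a bounded density. We use the version $f(x)=\limsup_n\Pr[X\in x+B_{1/n}]/|B_{1/n}|$, which satisfies
\begin{align}
f(x)\le e^\e f(x+v)\quad\text{for all }x\text{ and all }\|v\|\le1. \label{eq:pointwise}
\end{align}
The norm $\|Z\|$ has density $\varphi_d$ and is independent of $\Theta\triangleq Z/\|Z\|$. Hence $\|X\|$ has density $\varphi_dh_X$, where
\begin{align}
h_X(r)\triangleq\E\,\frac{f(r\Theta)}{f_Z(r\Theta)},\qquad r\ge0.
\end{align}
A radial noise is determined by $h_X$. Taking $x=r\Theta$ and $v=\Theta$ in \eqref{eq:pointwise} gives
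\begin{align}
h_X(r)\le h_X(r+1). \label{eq:mono}
\end{align}

For $a>0$ define $A_aF(t)\triangleq\int_0^\infty F(t+s)\varphi_a(s)\,ds$, and let $A_0$ be the identity. Since $\varphi_a*\varphi_{a'}=\varphi_{a+a'}$,
\begin{align}
A_aA_{a'}=A_{a+a'},\qquad A_a\big[g_{a'}(\gamma-\cdot)\big]=g_{a+a'}(\gamma-\cdot). \label{eq:semigroup}
\end{align}
If $F$ is bounded and periodic and $a>0$, then $A_aF(0)=\int_0^1Fg_a$. On such functions $A_a$ is injective up to null sets, because it multiplies the $n$th Fourier coefficient by $(\e/(\e-2\pi in))^a\ne0$.

The \emph{profile} of $X$ is $H_X\triangleq A_dh_X$. The total probability is one, so \eqref{eq:mono} gives
\begin{align}
1=H_X(0)\le H_X(1)\le H_X(2)\le\cdots. \label{eq:integer}
\end{align}
For Laplacian noise, $h_Z=H_Z=1$. For a staircase, note that $e^{-\e r}g_1(\gamma-r)=\e e^{-\e\gamma}\sum_kb^k\mathbf 1\{r<k+\gamma\}$. Comparing with \eqref{eq:stair} and normalizing by $H_{X_\gamma}(0)=1$, we obtain
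\begin{align}
h_{X_\gamma}(r)=\frac{g_1(\gamma-r)}{g_{d+1}(\gamma)}\ \text{ a.e.},\qquad H_\gamma(t)\triangleq H_{X_\gamma}(t)=\frac{g_{d+1}(\gamma-t)}{g_{d+1}(\gamma)}. \label{eq:stairprofile}
\end{align}
Thus, for a staircase mixture $W$, the function $h_W$ is bounded, positive and periodic (after a change on a null set), and $H_W=\int H_\gamma\,\mu(d\gamma)$ is continuous and periodic. Each $g_a$ has integral one over a period, so the choice $\mu(d\gamma)=g_{d+1}(\gamma)\,d\gamma$ gives $h_W=1$. Hence $Z$ is a staircase mixture.

\begin{lemma}\label{lem:formulas}
For every private $X$ and all $p,t\ge0$,
\begin{align}
T_p(X,t)&=\sum_{j=1}^dc_j(t)\,A_{p+j}h_X(t),\qquad c_j(t)\triangleq\frac{e^{-\e t}(\e t)^{d-j}\,\Gamma(p+j)}{(d-j)!\,(j-1)!\,\e^p}, \label{eq:T}\\
\E\Big(1-\frac t{\|X\|}\Big)_+^{d-1}&=e^{-\e t}H_X(t). \label{eq:will}
\end{align}
For each convex cost $\loss$ there is a measure $m$ on $[0,\infty)$, nonzero unless $\loss$ is constant, such that every radial $X$ satisfies
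\begin{align}
\E\loss(X)=\loss(0)+\int T_1(X,t)\,m(dt). \label{eq:convex}
\end{align}
\end{lemma}

\begin{IEEEproof}
Expanding $(t+s)^{d-1}$ gives $s^p\varphi_d(t+s)=\sum_jc_j(t)\varphi_{p+j}(s)$ for $s>0$. Also $(s/(t+s))^{d-1}\varphi_d(t+s)=e^{-\e t}\varphi_d(s)$. Integrating these identities against $h_X(t+s)\,ds$ gives \eqref{eq:T} and \eqref{eq:will}.

The function $\bar\loss(r)=\E\loss(r\Theta)$ is convex on $\R$, and it is even because $\Theta$ is symmetric. So it is nondecreasing for $r\ge0$, where it can be written as $\loss(0)+\int(r-t)_+m(dt)$. For radial $X$ we have $\E\loss(X)=\E\bar\loss(\|X\|)$, which is \eqref{eq:convex}. If $m=0$, the continuous nonnegative function $\loss(x)+\loss(-x)-2\loss(0)$ has mean zero on every sphere, and hence vanishes. Then $0\le\loss\le2\loss(0)$, and a bounded convex function on $\R^d$ is constant.
\end{IEEEproof}

For $j\ge2$, the ratio $c_j(t)/c_1(t)$ tends to zero as $t\to\infty$. So for a staircase mixture $W$, as $n\to\infty$ through the integers,
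\begin{align}
\frac{T_p(W,t+n)}{c_1(t+n)}\longrightarrow A_{p+1}h_W(t). \label{eq:limit}
\end{align}

\begin{lemma}\label{lem:compare}
Let $W\ne W'$ be staircase mixtures with $H_W\le H_{W'}$. Then $W\preceq_pW'$ for all $p\ge d-1$. If $d\le2$, then $W\preceq W'$, with strict inequality for every nonconstant convex cost such that $\E\loss(W')<\infty$.
\end{lemma}

\begin{IEEEproof}
If $p\ge d-1$, then $p+j-d\ge0$ and $A_{p+j}h=A_{p+j-d}H$ in every term of \eqref{eq:T}. This proves the first claim. If $d\le2$ we may take $p=1$. The function $H_{W'}-H_W$ is continuous, periodic and nonnegative, and by injectivity it is not zero. So $A_1H_W<A_1H_{W'}$ everywhere. The term $j=d$ then gives $T_1(W,t)<T_1(W',t)$ for all $t\ge0$. Now apply \eqref{eq:convex}.
\end{IEEEproof}

\subsection{Step 2}

We use the Brunn--Minkowski inequality \cite{Gardner} in the form $|S+B_1|^{1/d}\ge|S|^{1/d}+|B_1|^{1/d}$, for nonempty measurable $S$.

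\begin{lemma}\label{lem:reduce}
For every private $X$ there is a staircase mixture $W$ with $W\preceq_0X$. If $d\ge2$ and $h_X(r+1)=h_X(r)$ for almost every $r>0$, then $X$ is itself a staircase mixture.
\end{lemma}

\begin{IEEEproof}
For $u\in\R$ let $S_u=\{f>e^{-\e u}\}$, and define $\rho(u)\ge0$ by $|B_{\rho(u)}|=|S_u|$. Since $f$ is bounded, $\rho(u)=0$ for all sufficiently negative $u$. By \eqref{eq:pointwise}, $S_u+B_1\subseteq S_{u+1}$, so
\begin{align}
\rho(u+1)\ge\rho(u)+1\quad\text{whenever }\rho(u)>0. \label{eq:BM}
\end{align}
Writing $f$ as the integral of its level sets gives
\begin{align}
f=\int_0^1\e e^{-\e u}\sum_{k\in\Z}b^k\mathbf 1_{S_{u+k}}\,du. \label{eq:layers}
\end{align}
The inner sum is at most $e^{\e u}f/(1-b)$, so its integral $M(u)$ is finite, and clearly $M(u)>0$. The function $c\mapsto\sum_{k\in\Z}b^k|B_{k+c}|$ increases continuously and strictly from $0$ to $\infty$ on $\R$. Let $c(u)$ be the point at which it equals $M(u)$. Replace $S_{u+k}$ by $B_{k+c(u)}$ in \eqref{eq:layers}. The result is the density of a staircase mixture, which we call $W$.

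Fix $u$, and write $\rho_k=\rho(u+k)$ and $c=c(u)$. We claim that, for bounded nondecreasing $C$,
\begin{align}
\sum_kb^k\int_{S_{u+k}}C(\|x\|)\,dx\ \ge\ \sum_kb^k\int_{B_{\rho_k}}C(\|x\|)\,dx\ \ge\ \sum_kb^k\int_{B_{k+c}}C(\|x\|)\,dx. \label{eq:chain}
\end{align}
The first inequality holds term by term, because the volumes agree. For strictly increasing $C$ it is an equality only if each $S_{u+k}$ equals $B_{\rho_k}$ up to a null set.

For the second inequality, suppose first that $\rho_k\le(k+c)_+$ for all $k$. The total masses agree, so $\rho_k=(k+c)_+$ for all $k$, and there is nothing to prove. Otherwise let $k_0$ be the least $k$ with $\rho_k>(k+c)_+$, and put $r_0=(k_0+c)_+$. For $k<k_0$ we have $\rho_k\le(k+c)_+\le r_0$. For $k\ge k_0$, \eqref{eq:BM} gives $\rho_k>(k+c)_+\ge r_0$. In both cases
\[
\int_{B_{\rho_k}}\big(C(\|x\|)-C(r_0)\big)dx\ge\int_{B_{k+c}}\big(C(\|x\|)-C(r_0)\big)dx .
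\]
Multiply by $b^k$ and sum. The terms containing $C(r_0)$ cancel, which proves \eqref{eq:chain}. Integration in $u$ gives $W\preceq_0X$.

Now let $d\ge2$ and let $h_X$ be periodic almost everywhere. Then $H_X(1)=1=H_W(1)$. By \eqref{eq:will}, the function $(1-1/r)_+^{d-1}$ has the same mean under $\|X\|$ and $\|W\|$. Its derivative is positive for $r>1$, and $W\preceq_0X$, so $\Pr[\|X\|>r]=\Pr[\|W\|>r]$ for all $r>1$. Hence $h_X=h_W$ almost everywhere on $(1,\infty)$, and by periodicity on $(0,\infty)$. Thus $\|X\|$ and $\|W\|$ have the same distribution. Taking a bounded strictly increasing $C$, we find equality in \eqref{eq:chain} for almost every $u$. By \eqref{eq:layers}, $X$ is radial, and so $X=W$.
\end{IEEEproof}

\subsection{Step 3}

\begin{lemma}\label{lem:tail}
Let $d\ge2$ and $0\le p\le d-1$. Let $X$ be private, let $W$ be a staircase mixture, and suppose that
\[
\limsup_{t\to\infty}\frac{T_p(X,t)}{T_p(W,t)}\le1 .
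\]
Then $X$ is a staircase mixture and $H_X\le H_W$. If $p<d-1$, then $X=W$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:mono}, the functions $h_X(\cdot+n)$ increase to a periodic function $\bar h\ge h_X$, which may take the value $+\infty$. Keep only the term $j=1$ in \eqref{eq:T}. Monotone convergence gives
\[
\liminf_{n\to\infty}\frac{T_p(X,t+n)}{c_1(t+n)}\ge A_{p+1}\bar h(t).
\]
With \eqref{eq:limit} and the hypothesis, this yields
\begin{align}
A_{p+1}h_X\le A_{p+1}\bar h\le A_{p+1}h_W. \label{eq:sandwich}
\end{align}
Applying $A_{d-1-p}$ gives $H_X\le A_d\bar h\le H_W$. At $t=0$ both outer terms equal one. Since $\varphi_d>0$ on $(0,\infty)$, it follows that $h_X=\bar h$ almost everywhere. By Lemma \ref{lem:reduce}, $X$ is a staircase mixture.

Suppose $p<d-1$. By \eqref{eq:sandwich}, the function $A_{p+1}(h_W-h_X)$ is nonnegative. Its integral against the positive density $\varphi_{d-1-p}$ is $H_W(0)-H_X(0)=0$, so it vanishes almost everywhere. Injectivity gives $h_X=h_W$. Both noises are radial, so $X=W$.
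\end{IEEEproof}

\subsection{Step 4}

\begin{lemma}\label{lem:single}
The function $g_{d+1}$ has a unique maximizer on the circle. For every staircase mixture $W$ there is a $\gamma$ with $H_\gamma\le H_W$. If $d=2$, one can take $\gamma\in[\gamma_0,1]$.
\end{lemma}

\begin{IEEEproof}
It is enough to treat mixing measures $\mu$ with a continuous positive density. Indeed, these are weakly dense, $H_\gamma(t)$ is continuous in $\gamma$, and both the circle and its arc $[\gamma_0,1]$ are compact. So write $\mu(ds)=w(s)g_{d+1}(s)\,ds$, with $w$ continuous, positive and periodic. By \eqref{eq:stairprofile},
\begin{align}
h_W=A_1w,\qquad H_W=A_{d+1}w. \label{eq:w}
\end{align}

\emph{Unimodality.} Call a continuous function on the circle \emph{unimodal} if the circle splits into two closed arcs, with the function strictly increasing on one and strictly decreasing on the other. Fix $\gamma$, and for integers $a\ge1$ put
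\[
R_a(t)=\frac{A_aw(t)}{g_a(\gamma-t)},\qquad K_a(t)=e^{-\e t}g_a(\gamma-t)>0 .
\]
We show that $R_a$ is unimodal for every $a\ge2$ and every continuous positive periodic $w$.

We have $e^{-\e t}A_1F(t)=\e\int_t^\infty e^{-\e s}F(s)\,ds$. By \eqref{eq:semigroup}, it follows that
\begin{align}
K_a'=-\e K_{a-1}<0,\qquad(K_aR_a)'=K_a'R_{a-1}. \label{eq:ode}
\end{align}
These identities hold on $\R$ if $a\ge3$, and on $(\gamma-1,\gamma)$ if $a=2$. They give $K_aR_a'=K_a'(R_{a-1}-R_a)$, so $R_a=R_{a-1}$ at each critical point of $R_a$. If $t_1<t_2$ are critical points, then \eqref{eq:ode} and integration by parts give
\[
\int_{t_1}^{t_2}K_a\,dR_{a-1}=\big[K_aR_{a-1}\big]_{t_1}^{t_2}-\big[K_aR_a\big]_{t_1}^{t_2}=0 .
\]
Therefore $R_a$ has at most one critical point in any interval on which \eqref{eq:ode} holds and $R_{a-1}$ is strictly monotone.

On $(\gamma-1,\gamma)$ the function $K_1$ is constant. So $R_1(t)$ is a positive multiple of $\int_t^\infty e^{-\e s}w(s)\,ds$ there, and it is strictly decreasing. Hence $R_2$ has at most one critical point in this interval. It is continuous and takes equal values at the endpoints, so it is unimodal. If $a\ge3$ and $R_{a-1}$ is unimodal, then the continuously differentiable function $R_a$ has at most two critical points on the circle. They must be its maximum and its minimum, so $R_a$ is unimodal.

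\emph{Choice of $\gamma$.} Let $\tau(\gamma,w)$ be the unique minimizer of $R_{d+1}$ on the circle. For $w=1$ we have $R_{d+1}(t)=1/g_{d+1}(\gamma-t)$. So $g_{d+1}$ has a unique maximizer $\go$, and $\tau(\gamma,1)=\gamma-\go$.

The unique minimizer of a jointly continuous function on a compact space depends continuously on the parameters. Hence
\[
(\gamma,\lambda)\mapsto\tau(\gamma,\,1-\lambda+\lambda w),\qquad0\le\lambda\le1,
\]
is a homotopy from a rotation of the circle to $\tau(\cdot,w)$. The latter map therefore has degree one and is onto. Choose $\gamma$ with $\tau(\gamma,w)=0$. Then, for all $t$,
\[
\frac{H_W(t)}{g_{d+1}(\gamma-t)}\ge\frac{H_W(0)}{g_{d+1}(\gamma)}=\frac1{g_{d+1}(\gamma)},
\]
which says that $H_\gamma\le H_W$.

\emph{The case $d=2$.} With $Q$ as in \eqref{eq:Q}, put $\omega_1=Q'/Q$ and $\omega_2=Q''/Q$ on $(0,1]$. For $s\in(0,1)$ and small $|t|$, we have $e^{-\e t}H_s(t)=Q(s-t)/Q(s)$. The first two derivatives of this function at $t=0$ are $-\omega_1(s)$ and $\omega_2(s)$. Writing $y=s+\beta$, the point
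\[
P(s)\triangleq\big(\sigma\omega_1(s),\ \sigma^2\omega_2(s)-1\big)=\Big(\frac{2\sigma y}{y^2+\sigma^2},\ \frac{\sigma^2-y^2}{y^2+\sigma^2}\Big)
\]
lies on the Euclidean unit circle. Its second coordinate is positive exactly when $s<\sigma-\beta=\gamma_0$.

Suppose the chosen $\gamma$ lies in $(0,\gamma_0)$. The function $e^{-\e t}(H_W(t)-H_\gamma(t))$ is nonnegative on $\R$ and vanishes at $0$. We may differentiate it twice under the integral sign, since $g_3'$ is Lipschitz and $\mu$ has a continuous density. This gives $\int\omega_1\,d\mu=\omega_1(\gamma)$ and $\int\omega_2\,d\mu\ge\omega_2(\gamma)$. So $\int P\,d\mu$ lies at or directly above $P(\gamma)$, and it has Euclidean length at least one. But the mean of a nondegenerate distribution on the unit circle has length less than one. This contradiction shows that $\gamma\in[\gamma_0,1]$.
\end{IEEEproof}

By \eqref{eq:stairprofile} and the uniqueness of the maximizer,
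\begin{align}
H_\gamma\le1\quad\text{if and only if}\quad\gamma=\go. \label{eq:mode}
\end{align}

\subsection{Step 5}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}]
The first claim follows from \eqref{eq:mode} and Lemma \ref{lem:compare}. Let $d=2$, and let $X\preceq Z$ be private. Then $X\preceq_1Z$, so by Lemma \ref{lem:tail}, $X$ is a staircase mixture with $H_X\le1$. If $X$ is a single staircase, \eqref{eq:mode} shows that it is $\Xo$. In general, Lemma \ref{lem:single} gives a $\gamma$ with $H_\gamma\le H_X\le1$. By \eqref{eq:mode}, $\gamma=\go$, and Lemma \ref{lem:compare} gives $\Xo\preceq X$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:high}]
(a) Suppose that $\E(\langle\xi,X\rangle-t)_+\le\E(\langle\xi,Z\rangle-t)_+$ for all $\xi$ and all large $t$. One sign vector has $\langle\xi,Z\rangle=\|Z\|$. For each of the others, $\langle\xi,Z\rangle\le\|Z\|-|Z_i|$ for some $i$. Since $\|x\|=\max_\xi\langle\xi,x\rangle$, we obtain, for large $t$,
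\[
T_1(X,t)\le\sum_\xi\E(\langle\xi,Z\rangle-t)_+\le T_1(Z,t)+d\,2^d\,\E\big(|Z_1|+\dots+|Z_{d-1}|-t\big)_+ .
\]
By \eqref{eq:T} in dimensions $d-1$ and $d$, the last term is $O(t^{d-2}e^{-\e t})$, while $T_1(Z,t)$ has order $t^{d-1}e^{-\e t}$. Lemma \ref{lem:tail} applies with $p=1<d-1$ and gives $X=Z$.

(b) Write $\loss_*(x)=C_d(\|x\|)$. The function $C_d$ is nonnegative and nondecreasing, so we need only show that it is convex. The function $C_3$ is continuously differentiable and vanishes on $[0,2]$. For an integer $N\ge2$ and $N<r<N+1$,
\[
C_3''(r)=\frac2{r^4}\sum_{n=2}^N(n-1)(3n-2r)=\frac{2N(N-1)(N+1-r)}{r^4}>0 .
\]
Thus $C_3$ is convex. For $d>3$, let $(U_1,\dots,U_d)$ be uniform on the probability simplex, and put $U=U_1+U_2+U_3$. Given $U$, the vector $(U_1,U_2,U_3)/U$ is uniform on its own simplex. Hence
\[
\Big(1-\frac nr\Big)_+^{d-1}=\Pr[rU_1>n]=\E\Big(1-\frac n{rU}\Big)_+^2 .
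\]
So $C_d(r)=\E C_3(rU)$, which is convex.

By \eqref{eq:will} and \eqref{eq:integer},
\[
\E\loss_*(X)=\sum_{n\ge2}\Big(1-\frac1n\Big)b^nH_X(n)\ge\sum_{n\ge2}\Big(1-\frac1n\Big)b^n=\frac b{1-b}+\log(1-b).
\]
Staircase mixtures, including $Z$, have periodic profiles and attain equality. Conversely, equality forces $H_X(1)=H_X(0)$. By \eqref{eq:mono}, $h_X$ is then periodic almost everywhere, and Lemma \ref{lem:reduce} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:threshold}]
(a) Lemma \ref{lem:reduce} gives a mixture $W\preceq_0X$. Lemmas \ref{lem:single} and \ref{lem:compare} give $X_\gamma\preceq_pW$. For $X=Z$, use \eqref{eq:mode}.

(b) Staircase mixtures are $p$-admissible by Lemma \ref{lem:tail}. Conversely, a $p$-admissible noise must equal the mixture supplied by Lemma \ref{lem:reduce}.

(c) In part (a) we can take $\gamma\in[\gamma_0,1]$, so no other noise is $1$-admissible. Now let $\gamma\in[\gamma_0,1]$, and let $X\preceq_1X_\gamma$ be private. By Lemmas \ref{lem:tail} and \ref{lem:single}, $X$ is a staircase mixture and $H_{\gamma'}\le H_X\le H_\gamma$ for some $\gamma'\in[\gamma_0,1]$. The outer functions are differentiable on $\R$ and agree at $0$, so their derivatives agree there. By \eqref{eq:Q}, $H_s'(0)=\e-\omega_1(s)$ for $s\in(0,1]$. The function $\omega_1=2y/(y^2+\sigma^2)$ is strictly decreasing on $[\gamma_0,1]$, where $y\ge\sigma$. Hence $\gamma'=\gamma$, so $H_X=H_\gamma$ and $X=X_\gamma$.
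\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:survive}]
For $k<d$, integrating out $d-k$ coordinates shows that the remaining $k$ coordinates of $\Xo$ have density $(\e/2)^ke^{-\e\|x\|}\,(A_{d-k}h_{\Xo})(\|x\|)$ on $\R^k$. We have
\[
A_{d-k}h_{\Xo}(r)=\frac{g_{d-k+1}(\go-r)}{g_{d+1}(\go)}=\int_0^1g_1(s-r)\,\frac{g_{d-k}(\go-s)}{g_{d+1}(\go)}\,ds .
\]
So this marginal is a staircase mixture in $\R^k$, and its profile is $A_kA_{d-k}h_{\Xo}=H_{\go}\le1$. The same is true for $k=d$. Lemma \ref{lem:compare} in dimension $k=1$, with $p=0$, gives (i). In dimension $k=2$ it gives (ii).

For (iii), a radial $X$ has $\E\loss(X)=\E\loss(\Theta)\,T_p(X,0)$. By \eqref{eq:T}, $T_p(\Xo,0)/T_p(Z,0)=A_pH_{\go}(0)<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:general}]
This is the Hunt--Stein averaging argument. Let $X_n=Y-q$, where $q$ is uniform on $[-n,n]^d$. The first moments of the $X_n$ are bounded, so a subsequence converges weakly to some $X$. For continuous $\loss\ge0$, lower semicontinuity gives $\E\loss(X)\le\sup_q\E_q\loss(Y-q)$.

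Let $F:\R^d\to[0,1]$ be continuous and let $\|v\|\le1$. Then $\E_qF(Y-q)\le e^\e\,\E_{q-v}F(Y-q)$. The distributions of $q$ and $q-v$ are within $O(1/n)$ in total variation, so averaging gives $\E F(X_n)\le e^\e\,\E F(X_n-v)+O(1/n)$. In the limit, $\E F(X)\le e^\e\,\E F(X-v)$. By regularity of Borel measures, this implies \eqref{eq:dp}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rate}]
(a) Let $W\preceq_0X$ be the mixture from Lemma \ref{lem:reduce}. Then $T_1(W,t)\le(1+\eta)T_1(Z,t)$ for all $t$. By \eqref{eq:limit}, the periodic function $F=1+\eta-A_2h_W$ is nonnegative. It satisfies $\int_0^1Fg_{d-2}=1+\eta-H_W(0)=\eta$. By \eqref{eq:T} at $t=0$,
\begin{align}
\frac{\E\|W\|}{\E\|Z\|}=A_{d+1}h_W(0)=1+\eta-\int_0^1Fg_{d-1}. \label{eq:rate}
\end{align}
The last integral is at most $(1+\kappa)\eta$. Since $\E\|X\|\ge\E\|W\|$, the bound follows.

For sharpness, let $\kappa'<\kappa$. Choose a smooth periodic $F_0\ge0$ with $\int_0^1F_0g_{d-2}=1$, supported where $g_{d-1}/g_{d-2}>1+\kappa'$. Put
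\[
w=1+\eta-\eta\Big(1-\frac1\e\frac{\partial}{\partial t}\Big)^3F_0 ,
\]
which is positive for small $\eta$. On smooth periodic functions $A_1$ is the inverse of $1-\e^{-1}\partial/\partial t$, so $A_3w=1+\eta-\eta F_0$. In particular $\int_0^1wg_{d+1}=A_{d+1}w(0)=1$, and \eqref{eq:w} defines a staircase mixture $W$. It satisfies $A_{1+j}h_W=A_{j-1}A_3w\le1+\eta$ for all $j\ge1$. By \eqref{eq:T} and \eqref{eq:convex}, $\E\loss(W)\le(1+\eta)\E\loss(Z)$ for every convex cost. Here $F=\eta F_0$, so \eqref{eq:rate} gives $\E\|W\|<(1-\kappa'\eta)\E\|Z\|$.

(b) Let $\Lambda=\max g_3/g_{d+1}(\gamma)$. For $a\ge3$, $g_a$ is an average of translates of $g_3$. Hence $\Lambda\ge1$, and $A_{1+j}h_{X_\gamma}\le\Lambda$ for all $j\ge1$. By \eqref{eq:T} and \eqref{eq:convex}, the supremum is at most $\Lambda$. Choose $t\ge0$ to maximize $g_3(\gamma-t)$. By \eqref{eq:limit}, the ratio for the cost $(\|x\|-t-n)_+$ tends to $\Lambda$ as $n\to\infty$.
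\end{IEEEproof}

\end{document}
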